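# The Exact Statistical Price of Optimal Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy is lost because the best training subset has to be found from data? Inane, Haghifam, Dziugaite and Mitliagkas (2026) proved that, with $n$ training and $v$ validation examples, the loss can be of order $n/(n+v)$. Their theorem keeps less than a third of the data and needs a very large number of classes. We determine the worst-case loss, including its leading constant, for every budget $m<n$, every $v\ge0$ and every number of classes $K\ge2$. Consider families of problems on which some learner has negligible risk both on the full sample and on its best subset. On the hardest such families, the best learner–selector pair has risk

$$(1+o(1))\,\min\left\{1-\frac1K,\ \ 1-\binom nm^{-1/(n-m+v)}\right\}.$$

For example, with two classes and no validation set, keeping any fixed fraction in $[0.23,1)$ of the data can be no better than guessing, although an almost perfect subset exists. When no accurate subset is assumed, we show that the minimax selection error is asymptotic to $\sqrt{\ln\binom nm/(2(n-m+v))}$ whenever this quantity tends to zero. Finally, we give hard problems with $O(\log n)$-bit inputs on which a larger budget does not rescue the selector.

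## 1 Introduction

A data selection algorithm receives $n$ training examples and keeps $m$ of them, in the hope that a model trained on these will still predict well. It can fail because no good subset exists, or because the data do not reveal which subset is good. Hanneke et al. (2025) study the first obstacle for empirical risk minimizers. This paper is about the second.

The closest earlier result is the main theorem of Inane et al. (2026). They fix $\lambda<1/3$ and set $m=\lfloor\lambda n\rfloor$, $\gamma=1/3-\lambda$ and $K=2^{\lceil8/\gamma\rceil}$. They then construct $K$-class problems with deterministic labels on which every learner–selector pair has worst-case risk at least $\frac{\lambda\gamma^2}{264}\frac n{n+v}$. On the same problems, one learner has risk $O_\lambda\bigl(\frac{n}{(n+v)\log n}\bigr)$ on the full sample and on its best subset. To reach selection error $\varepsilon$, their lower bound asks for order $n/\varepsilon$ validation examples, while their upper bound uses order $n/\varepsilon^2$.

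The question is also related to sample compression. Littlestone and Warmuth (1986) bound by $\binom nm(1-\varepsilon)^{n-m}$ the probability that some $m$-subset yields a classifier that fits the remaining examples and has risk above $\varepsilon$. Floyd and Warmuth (1995) show that particular schemes attain the resulting rate up to constants. Graepel et al. (2005) extend the upper bound to the agnostic case. There, Hanneke and Kontorovich (2019) prove that the rate $\sqrt{m\log(n/m)/n}$ is optimal up to constants when $v=0$ and $n/m$ is large enough. These lower bounds concern a fixed reconstruction map, and they do not separate selection from full-data training. Paccagnan and Tirlea (2026) prove exact tightness of a different bound, which applies to stable compression schemes. Turner et al. (2021) obtain minimax rates over all subset-based density estimators.

We work in the setting of Inane et al. Let $S\sim P^n$, let $\mathcal A$ be a learner, and let $R_P$ and $R_P^\star$ be the population risk and the Bayes risk. If $\widehat I$ is the selected subset and $I^\star$ is the best subset of the same size, then

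$$R_P(\mathcal A(S_{\widehat I}))-R_P^\star=\underbrace{R_P(\mathcal A(S_{I^\star}))-R_P^\star}_{\text{compression error}}+\underbrace{R_P(\mathcal A(S_{\widehat I}))-R_P(\mathcal A(S_{I^\star}))}_{\text{selection error}}.$$

We answer two questions. **(1)** If some learner has negligible compression error, how large can the risk of the best learner–selector pair be? **(2)** With no assumption on the compression error, how much validation data does a given selection error require?

### CONTRIBUTIONS

- **The exact limit when an accurate subset exists.** Theorem 2.1 answers the first question up to a factor $1+o(1)$, uniformly in $m$, $v$ and $K$. It covers binary labels and all compression fractions in $(0,1)$. At any fixed fraction, the full-data and oracle risks can be exponentially small.

- **The sharp validation size in general.** Theorem 3.1 gives the order of the minimax selection error for all budgets and validation sizes, and its leading constant whenever it vanishes. This closes the gap between $n/\varepsilon$ and $n/\varepsilon^2$. At $v=0$ it gives the sharp constant in the Hanneke–Kontorovich rate, for subsets of size exactly $m$.

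- **Hardness with short inputs and unequal budgets.** Theorem 4.1 attains the optimal order at every fixed compression fraction, using $O(\log n)$-bit inputs and a polynomial-time learner. It applies even if the oracle keeps 1% of the data and the selector keeps 99%.

## 2 Exact Limits of Optimal Subset Selection

We consider $K$-class classification with $0$–$1$ loss. Fix integers $1\le m<n$ and $v\ge0$. A selector $\Pi$ sees independent samples $S\sim P^n$ and $V\sim P^v$ and returns a set $\widehat I\subseteq[n]$ of size $m$. The learner receives the subsequence $S_{\widehat I}$. Both may be randomized, and $R_P$ averages over the learner's randomness. We compare three risks:

$$\mathrm{Full}_P(\mathcal A)=\mathbb E\,R_P(\mathcal A(S)),\qquad \mathrm{Orc}_P(\mathcal A)=\mathbb E\min_{|I|=m}R_P(\mathcal A(S_I)),\qquad \mathrm{Sel}_P(\mathcal A,\Pi)=\mathbb E\,R_P(\mathcal A(S_{\widehat I})).$$

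With deterministic labels, $\mathrm{Orc}$ is the expected compression error, and $\mathrm{Sel}$ is the expected sum of the compression and selection errors.

There are $M$ candidate subsets, and each can be tested on the $t$ examples it leaves out, where

$$M=\binom nm,\qquad t=n-m+v.$$

Our bounds are stated in terms of

$$c=\frac{\ln M}{t},\qquad \varepsilon^\star=\min\Bigl\{1-\frac1K,\ 1-e^{-c}\Bigr\}.$$

**Theorem 2.1.** *Let $n\ge3$, $1\le m<n$, $v\ge0$, $K\ge2$ and $0<\delta\le1/e$.*

*(1) There are a finite family $\mathfrak P$ of $K$-class distributions with deterministic labels and an explicit deterministic learner $\mathcal A^*$ such that*

$$\mathrm{Full}_P(\mathcal A^*)\le\delta\varepsilon^\star\quad\text{and}\quad\mathrm{Orc}_P(\mathcal A^*)\le\delta\varepsilon^\star\qquad\text{for all }P\in\mathfrak P,$$

*while every learner $\mathcal A$ and every selector $\Pi$ satisfy*

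$$\max_{P\in\mathfrak P}\mathrm{Sel}_P(\mathcal A,\Pi)\ \ge\ \Bigl(1-\frac{1+\ln\ln M+\ln\ln(1/\delta)}{\ln M}\Bigr)\,\varepsilon^\star .$$

*(2) Conversely, let $\mathfrak P$ be any family of $K$-class distributions for which some learner $\mathcal A^*$ has $\mathrm{Orc}_P(\mathcal A^*)\le\delta\varepsilon^\star$ for all $P\in\mathfrak P$. Then some pair $(\mathcal A,\Pi)$ satisfies*

$$\sup_{P\in\mathfrak P}\mathrm{Sel}_P(\mathcal A,\Pi)\ \le\ \Bigl(1+\sqrt{2/\ln(1/\delta)}\Bigr)^2\,\varepsilon^\star .$$

The proof is in Appendix B. Part (1) is the main result. Part (2) adapts the classical compression bound, and $1-e^{-c}$ is the value of $\varepsilon$ at which $M(1-\varepsilon)^t=1$. The theorem has the following consequences.

**The bounds match.** Take $\delta=1/M$. Since $M\ge n$, both prefactors tend to $1$ as $n\to\infty$, uniformly in $m$, $v$ and $K$.

**Every compression fraction is hard.** Let $m=\lfloor\lambda n\rfloor$ with $\lambda\in(0,1)$ fixed, and let $H$ be the binary entropy in nats. Then

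$$\varepsilon^\star=(1+o(1))\min\Bigl\{1-\frac1K,\ 1-\exp\Bigl(-\frac{H(\lambda)\,n}{(1-\lambda)n+v}\Bigr)\Bigr\}=\Theta_\lambda\Bigl(\frac n{n+v}\Bigr).$$

Both prefactors still tend to $1$ with $\delta=e^{-n}$, which gives the following comparison.

| | Inane et al. (2026) | Theorem 2.1 |
|---|---|---|
| Compression fraction | $\lambda<1/3$ | any $\lambda\in(0,1)$ |
| Number of classes | $2^{\lceil8/\gamma\rceil}\ge2^{25}$ | any $K\ge2$ |
| Full-data and oracle risk | $\frac{C_\lambda}{\log n}\cdot\frac n{n+v}$ | $e^{-n}\varepsilon^\star$ |
| Lower bound | $\frac{\lambda\gamma^2}{264}\cdot\frac n{n+v}$ | $(1-o(1))\,\varepsilon^\star$ |
| Lower bound at $\lambda=\frac14$, $v=0$ | about $6.6\cdot10^{-6}$, with $2^{96}$ classes | $\frac12-o(1)$, with $2$ classes |

Part (2) also applies with $\delta=O_\lambda(1/\log n)$. So even under the weaker oracle guarantee of Inane et al., no construction can have a larger leading constant.

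**Selection can be no better than guessing.** For $K=2$ we have $\varepsilon^\star=1/2$ exactly when $v\le\log_2\binom nm-(n-m)$. With $v=0$ and $n$ large, this holds for every fixed $\lambda\in[0.23,1)$. It also holds when a single example is discarded and $v\le\log_2n-1$.

**Remark 2.2 (origin of the ingredients).** Classifiers with independent errors are the standard way to make a union bound tight (Langford, 2005). Placing one-time pads inside the examples, so that an algorithm can evaluate a function only on its own sample, comes from adaptive data analysis (Hardt and Ullman, 2014; Nissim et al., 2018). Bairaktari et al. (2023) use secret sharing in lower bounds for multitask learning. Our construction shares a separate secret for every pair of a training set and a test point. This restricts the selector and all possible learners at once.

*Proof overview of Theorem 2.1(1).* Take a very large number of subpopulations with independent random labels. Attach a predictor to each set $T$ of $m$ subpopulations. With probability slightly above $1/M$, this predictor is perfect. Otherwise it errs independently on each subpopulation, with probability $q$ slightly below $\varepsilon^\star$.

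A training sample then almost always contains a perfect subset. However, about $M(1-q)^t$ imperfect subsets also make no mistake on the examples they leave out, and these far outnumber the perfect ones.

This alone is not enough. If each input listed the values of all the predictors, another learner could take a vote among them. We therefore split the prediction of $T$ at a subpopulation $a$ into additive shares, and store one share in the input of each member of $T\cup\{a\}$. A learner trained on $T$ can decode this one prediction of the test label, and no other. The selector can test $T$ only on the $t$ examples outside it. A second collection of shares, indexed by $n$-sets, lets full-data training decode the true label.

The selector can still pass information to the learner through its choice among the $M$ subsets. A concentration argument shows that this helps on a vanishing fraction of the subpopulations.

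## 3 Selection Without an Accurate Subset

What happens when even the best subset makes mistakes? Following Hanneke and Kontorovich (2019), but allowing a validation set, define the minimax selection error

$$\mathcal E(n,m,v)=\sup_{\mathcal A}\ \inf_\Pi\ \sup_P\ \bigl[\mathrm{Sel}_P(\mathcal A,\Pi)-\mathrm{Orc}_P(\mathcal A)\bigr],$$

where $\mathcal A$ ranges over binary learners on finite input spaces. Let $\Pi_{\rm ho}$ be the *held-out selector*. It returns the subset whose model has the smallest average loss on the $t$ examples left out.

Let $d(\Delta)$ be the Kullback–Leibler divergence of $\mathrm{Ber}(\frac12-\Delta)$ from $\mathrm{Ber}(\frac12)$, and put

$$\Delta^\star=\max\{\Delta\in[0,\tfrac12]:d(\Delta)\le c\}.$$

**Theorem 3.1.** *Let $1\le m<n$ and $v\ge0$.*

*(1) For every learner $\mathcal A$ and every distribution $P$, with any number of classes,*

$$\mathrm{Sel}_P(\mathcal A,\Pi_{\rm ho})-\mathrm{Orc}_P(\mathcal A)\le\sqrt{c/2}+c/\ln2 .$$

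*(2) There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and every $\xi>0$. There are a finite family $\mathfrak P$ of binary distributions with deterministic labels and a deterministic learner $\mathcal A^*$, with $\mathrm{Full}_P(\mathcal A^*)\le\xi$ on $\mathfrak P$, such that every pair $(\mathcal A,\Pi)$ satisfies*

$$\max_{P\in\mathfrak P}\bigl[\mathrm{Sel}_P(\mathcal A,\Pi)-\mathrm{Orc}_P(\mathcal A^*)\bigr]\ \ge\ \bigl(1-3(\ln M)^{-1/4}\bigr)\Delta^\star .$$

The proof is in Appendix C. Since $d(\Delta)\le4\Delta^2$ and $d(\Delta)=2\Delta^2+O(\Delta^4)$, taking $\mathcal A=\mathcal A^*$ gives the following.

**Corollary 3.2.** *For all sufficiently large $n$, and all $m$ and $v$, we have $\mathcal E(n,m,v)=\Theta(\min\{1,\sqrt c\})$ with absolute constants. If $n\to\infty$ and $c\to0$, then*

$$\mathcal E(n,m,v)=(1+o(1))\sqrt{\frac{\ln\binom nm}{2(n-m+v)}} .$$

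Thus, for a fixed fraction $\lambda$, as $n\to\infty$ and $\varepsilon\to0$, the validation size that is necessary and sufficient for selection error $\varepsilon$ is $(1+o(1))H(\lambda)n/(2\varepsilon^2)$. By Theorem 2.1, it drops to $(1+o(1))H(\lambda)n/\varepsilon$ when the oracle risk is at most, say, $\varepsilon/n$.

## 4 Short Inputs and Larger Budgets

The construction above has exponentially long inputs, and it gives the selector the same budget as the oracle. The next result removes both features. At fixed compression fractions, it loses only a constant factor.

**Theorem 4.1.** *Let $1\le m\le m'<n$ and $v\ge0$, and put $\pi=\lceil\frac12\log_2M\rceil/(2(n+v))$. There are a finite family $\mathfrak P$ of binary distributions with deterministic labels, on inputs of $O\bigl(\log n+\frac{\log M}{n-m'}\bigr)$ bits, and a deterministic polynomial-time learner $\mathcal A^*$ with the following properties.*

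*(1) With oracle budget $m$, every $P\in\mathfrak P$ satisfies $\mathrm{Full}_P(\mathcal A^*)\le\pi n^{-21}$ and $\mathrm{Orc}_P(\mathcal A^*)\le4\pi/\sqrt M$.*

*(2) Every learner $\mathcal A$ and every selector $\Pi$ with budget $m'$ satisfy*

$$\max_{P\in\mathfrak P}\mathrm{Sel}_P(\mathcal A,\Pi)\ \ge\ \frac\pi8\ \ge\ \frac{\log_2\binom nm}{32(n+v)} .$$

The inputs have $O(\log n)$ bits if $m'=m$, or if $m'/n$ is bounded away from $1$. For $m\le\lambda n$, the lower bound is at least $(1-\lambda)\varepsilon^\star/23$.

The proof is in Appendix D. It borrows from Inane et al. the device of groups that each hide one active element. We replace their graph code by polynomial secret sharing (Shamir, 1979; Blakley and Meadows, 1984). The oracle encodes the active labels in its choice of subset, as in Hanneke and Kontorovich (2019) and Turner et al. (2021).

## 5 Discussion and Limitations

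When an accurate subset exists, selection is in the worst case as hard as choosing among $\binom nm$ unrelated classifiers with $n-m+v$ test examples each. Overlap between subsets, access to an accurate full-data model, and freedom to redesign the learner do not improve the leading term.

Our hard families are artificial and, like those of Inane et al., depend on $(n,m,v)$. They show that better guarantees need assumptions on the learner or the distribution. They do not show that selection is hard for a particular practical learner.

Two constants remain open. We do not know whether the constant in Theorem 2.1 can be attained with short inputs. When $c$ stays bounded away from $0$, Corollary 3.2 determines $\mathcal E$ only up to an absolute factor.

## A Notation

We write $(S,V)=(Z_1,\dots,Z_{n+v})$. Unless stated otherwise, $I$ ranges over the $m$-subsets of $[n]$.

We use the standard maximal inequality. For random variables $D_1,\dots,D_M$, not necessarily independent,

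$$\mathbb E\,e^{sD_i}\le e^{s^2w/8}\ \text{ for all } i \text{ and all } s>0\quad\Longrightarrow\quad\mathbb E\max_iD_i\le\sqrt{\tfrac12\,w\ln M}.\tag{1}$$

By Hoeffding's lemma, a centered sum of $k$ independent $[0,1]$-valued variables satisfies the hypothesis with $w=k$. A centered average satisfies it with $w=1/k$.

Each lower bound controls the risk averaged over a prior on distributions, the *meta-distribution*. In these arguments we condition on the internal randomness of $\mathcal A$ and $\Pi$, and so treat both as deterministic.

## B Proof of Theorem 2.1

### B.1 Lower bound

Identify the labels with $\mathbb Z_K$. For $r\in[0,1-1/K]$, let $\nu_r$ be the law on $\mathbb Z_K$ with mass $1-r$ at $0$ and mass $r/(K-1)$ at every other element. Its largest atom is $1-r$.

We prove a general statement, which also yields Theorem 3.1(2).

**Proposition B.1.** *Let $0\le p<q\le1-1/K$, $\rho\in(0,1)$, $L\ge1$ and $\xi>0$. For $\zeta_1,\dots,\zeta_t$ i.i.d. with law $\nu_p$, put*

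$$\tau=\mathbb P\Bigl(\prod_{i=1}^t\frac{\nu_p(\zeta_i)}{\nu_q(\zeta_i)}>L\Bigr).$$

*There are a finite family $\mathfrak P$ of distributions with deterministic labels on a finite input space, and a deterministic learner $\mathcal A^*$, such that all $P\in\mathfrak P$ satisfy*

$$\mathrm{Full}_P(\mathcal A^*)\le\xi,\qquad\mathrm{Orc}_P(\mathcal A^*)\le p+(q-p)e^{-\rho M}+\xi,\tag{2}$$

*and all pairs $(\mathcal A,\Pi)$ satisfy*

$$\max_{P\in\mathfrak P}\mathrm{Sel}_P(\mathcal A,\Pi)\ge q-(q-p)\,\rho\,(L+M\tau)-\xi.\tag{3}$$

#### B.1.1 Data distribution and meta-distribution

Let $N>n+v$ be the number of subpopulations. We will let $N\to\infty$ with all other parameters fixed.

A *probe* is a pair $(T,a)$ with $T\subseteq[N]$, $|T|\in\{m,n\}$ and $a\in[N]\setminus T$. Its *holders* are the elements of $T\cup\{a\}$. The meta-distribution draws $\omega=(y,g,\zeta,\sigma)$ as follows.

1. The labels $y_a$, for $a\in[N]$, are i.i.d. uniform on $\mathbb Z_K$.
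2. Independently, each $m$-set $T$ receives an independent bit $g_T\sim\mathrm{Ber}(\rho)$. We call $T$ *good* if $g_T=1$. Put $r_T=p$ if $T$ is good, and $r_T=q$ otherwise.
3. Given $(y,g)$, each probe with $|T|=m$ receives independent noise $\zeta_{T,a}\sim\nu_{r_T}$. Probes with $|T|=n$ have $\zeta_{T,a}=0$. The *secret* of $(T,a)$ is $y_a+\zeta_{T,a}$.
4. Given $(y,g,\zeta)$, and independently for each probe, the *shares* $(\sigma_b(T,a))_{b\in T\cup\{a\}}$ are uniform among the vectors over $\mathbb Z_K$ whose entries sum to the secret.

The input $x_b$ consists of the identity $b$ and the table of all shares $\sigma_b(T,a)$ held by $b$. Let $z_b=(x_b,y_b)$, and let $P_\omega$ be uniform on $z_1,\dots,z_N$. The identities are distinct, so the labels are deterministic. There are finitely many possible inputs and finitely many $\omega$.

**Lemma B.2 (Locality).** *Given $(y,g,\zeta)$, any fixed proper subset of the shares of a probe is i.i.d. uniform. Hence, for $U\subseteq[N]$, the conditional law of $(x_b)_{b\in U}$ depends only on the secrets of probes whose holders all lie in $U$.*

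*Proof.* Choose a share outside the subset. Every assignment of the other shares has exactly one completion with the required sum, so those shares are i.i.d. uniform. The second claim follows because different probes are shared independently. ∎

#### B.1.2 Main argument

Fix $(\mathcal A,\Pi)$. We can write $Z_i=z_{a_i}$, where the identities $a_1,\dots,a_{n+v}$ are i.i.d. uniform on $[N]$ and independent of $\omega$.

In the next two lemmas we condition on these identities and assume that they are distinct. Put $U=\{a_1,\dots,a_{n+v}\}$, $T_I=\{a_i:i\in I\}$ and $\widehat T=T_{\widehat I}$.

**Lemma B.3 (Good sets are rarely selected).** $\ \mathbb P(g_{\widehat T}=1)\le\rho(L+M\tau)$.

*Proof.* Let $W$ consist of $y_U$ and all $\zeta_{T,a}$ with $T\cup\{a\}\subseteq U$. By Lemma B.2, the conditional law of $(S,V)$ given $(y,g,\zeta)$ is a function of $W$. Thus $\widehat I$ and $g$ are independent given $W$.

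For an $m$-set $T\subseteq U$, define

$$\Lambda_T=\prod_{a\in U\setminus T}\frac{\nu_p(\zeta_{T,a})}{\nu_q(\zeta_{T,a})}.$$

This product has $t$ factors. The pairs $(g_T,\zeta_{T,\cdot})$ are independent across $T$ and independent of $y$, so Bayes' rule gives

$$\mathbb P(g_T=1\mid W)=\frac{\rho\Lambda_T}{1-\rho+\rho\Lambda_T}.$$

The right side increases with $\Lambda_T$. At $\Lambda_T=L\ge1$ it is at most $\rho L$. By conditional independence, $\mathbb P(g_{\widehat T}=1,\ \Lambda_{\widehat T}\le L)\le\rho L$.

For the remaining event, a union bound gives

$$\mathbb P(g_{\widehat T}=1,\ \Lambda_{\widehat T}>L)\le\sum_I\mathbb P(g_{T_I}=1,\ \Lambda_{T_I}>L)=M\rho\tau.\qquad∎$$

Next we show that no learner does noticeably better than the predictor attached to the selected set.

**Lemma B.4 (Changing the learner does not help).** *With $N'=N-n-v$,*

$$\mathbb E\,R_{P_\omega}(\mathcal A(S_{\widehat I}))\ \ge\ \mathbb E\,r_{\widehat T}-\frac{n+v}N-\sqrt{\frac{\ln M}{2N'}} .$$

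*Proof.* For $a\notin U$, put $\chi_{I,a}=\mathbf 1\{\mathcal A(S_I)(x_a)\ne y_a\}$, and let

$$D_I=r_{T_I}-\frac1{N'}\sum_{a\notin U}\chi_{I,a}.$$

Then

$$R_{P_\omega}(\mathcal A(S_{\widehat I}))\ge\frac1N\sum_{a\notin U}\chi_{\widehat I,a}\ge r_{\widehat T}-D_{\widehat I}-\frac{n+v}N.$$

It therefore suffices to prove $\mathbb E D_{\widehat I}\le\sqrt{\ln M/(2N')}$.

*Step 1: decoupling the test points.* Call a probe *far* if at least two of its holders lie outside $U$. Modify the experiment by drawing all shares of far probes i.i.d. uniformly, independently of everything else.

For each $a\notin U$, every far probe has a holder outside $U\cup\{a\}$. By Lemma B.2, the joint law of $(g,S,V,z_a)$ is unchanged. Hence $\mathbb E\,r_{\widehat T}$ and each $\mathbb E\chi_{\widehat I,a}$ are unchanged, and so is $\mathbb ED_{\widehat I}$. We work in the modified experiment from now on.

For $a\notin U$, let the *block* $\mathcal B_a$ consist of $y_a$ and all shares of those probes whose only holder outside $U$ is $a$. Let $\mathcal F$ be generated by $g$, $y_U$, and all shares that belong to no block.

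The label $y_a$ enters only the secrets of probes that have $a$ as a holder. Each such probe belongs to $\mathcal B_a$ or is far. So, given $(g,y_U)$, the individual blocks and the remaining shares are generated from disjoint collections of independent variables. The blocks are therefore independent given $\mathcal F$, with laws that depend only on $(g,y_U)$.

*Step 2: a fixed subset.* Fix $I$ and write $T=T_I$. Let $\mathcal G$ be generated by $\mathcal F$ and, from every block, the shares held by members of $T$. This conditions each block on a function of itself, so the blocks remain independent given $\mathcal G$.

The sample $S_I$ is $\mathcal G$-measurable, and $z_a$ is determined by $\mathcal B_a$ and the far shares. Hence the variables $\chi_{I,a}$, for $a\notin U$, are independent given $\mathcal G$.

To bound their means, reveal $x_a$ in addition to $\mathcal G$. Every probe has at least $m+1$ holders. So a probe in $\mathcal B_a$ has all its shares revealed only if its set of holders is exactly $T\cup\{a\}$. These probes are $(T,a)$ and, for $b\in T$, the probes $((T\cup\{a\})\setminus\{b\},\,b)$.

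Given $(g,y_U)$, the secrets of the latter probes are independent of $(y_a,\zeta_{T,a})$. By Lemma B.2, the partly revealed probes carry no information. Thus the only information about $y_a$ is the secret $\hat y=y_a+\zeta_{T,a}$. Since $y_a$ is uniform, for every $j\in\mathbb Z_K$,

$$\mathbb P(y_a=j\mid\mathcal G,x_a)=\nu_{r_T}(\hat y-j)\le1-r_T .$$

The prediction $\mathcal A(S_I)(x_a)$ is determined by $(\mathcal G,x_a)$, so $\mathbb E[\chi_{I,a}\mid\mathcal G]\ge r_T$.

*Step 3: all subsets.* Hoeffding's lemma, applied conditionally on $\mathcal G$, gives $\mathbb Ee^{sD_I}\le e^{s^2/(8N')}$ for all $s>0$. This holds for every $I$. By (1),

$$\mathbb ED_{\widehat I}\le\mathbb E\max_ID_I\le\sqrt{\frac{\ln M}{2N'}}.\qquad∎$$

#### B.1.3 The accurate learner

The learner $\mathcal A^*$ reads the set $T$ of training identities and the identity $a$ of the test input. If all these identities are distinct and $(T,a)$ is a probe, it predicts

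$$\sum_{b\in T\cup\{a\}}\sigma_b(T,a).$$

Otherwise it predicts $0$. This rule does not depend on $\omega$. Under $P_\omega$, the displayed sum equals $y_a+\zeta_{T,a}$.

**Lemma B.5 (Accuracy).** *The probability that $P_\omega$ satisfies (2) tends to $1$ as $N\to\infty$.*

*Proof.* Trained on $S$, the learner is correct unless two of the $n+1$ training and test identities coincide. So $\mathrm{Full}_{P_\omega}(\mathcal A^*)\le n^2/N$ for every $\omega$.

For an $m$-set $T$, let $\bar r_T$ be the fraction of $a\notin T$ with $\zeta_{T,a}\ne0$. Training on the examples of $T$ gives risk at most $\bar r_T+m/N$. Let $\Phi$ be the average, over all $n$-sets $Q\subseteq[N]$, of $\min_{T\subseteq Q,\,|T|=m}r_T$. Allowing for repeated training identities,

$$\mathrm{Orc}_{P_\omega}(\mathcal A^*)\le\Phi+\max_T|\bar r_T-r_T|+\frac{m+n^2}N .$$

An $n$-set contains no good subset with probability $(1-\rho)^M$. Hence $\mathbb E\Phi\le p+(q-p)e^{-\rho M}$.

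Terms of $\Phi$ that come from disjoint $n$-sets are independent. Two independent uniform $n$-sets intersect with probability at most $n^2/N$, so $\mathrm{Var}\,\Phi\le n^2/N$. By Chebyshev's inequality, $\mathbb P(\Phi>\mathbb E\Phi+\xi/3)\to0$.

Finally, Hoeffding's inequality gives

$$\mathbb P\bigl(\max_T|\bar r_T-r_T|>\xi/3\bigr)\le2N^me^{-2(N-m)\xi^2/9}\to0.\qquad∎$$

*Proof of Proposition B.1.* Let $\mathfrak P$ consist of the $P_\omega$ that satisfy (2). We have $\mathbb E\,r_{\widehat T}=q-(q-p)\mathbb P(g_{\widehat T}=1)$, and the sample identities are distinct with probability at least $1-(n+v)^2/N$. Lemmas B.3 and B.4 therefore give

$$\mathbb E_\omega\,\mathrm{Sel}_{P_\omega}(\mathcal A,\Pi)\ge q-(q-p)\rho(L+M\tau)-o(1)\qquad(N\to\infty).$$

The $o(1)$ term does not depend on $(\mathcal A,\Pi)$. Since risks lie in $[0,1]$, the left side is at most

$$\max_{P\in\mathfrak P}\mathrm{Sel}_P(\mathcal A,\Pi)+\mathbb P(P_\omega\notin\mathfrak P).$$

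By Lemma B.5, for all large $N$ the family is nonempty and (3) holds. ∎

*Proof of Theorem 2.1(1).* Define $\theta$ by $M^\theta=\ln M\cdot\ln(1/\delta)$. Since $M\ge3$ and $\delta\le1/e$, we have $\theta>0$. The claimed lower bound is $(1-\theta-1/\ln M)\varepsilon^\star$. If $\theta\ge1$, this is negative, and a single point mass with a constant learner suffices.

Assume $\theta<1$. Apply Proposition B.1 with

$$p=0,\qquad q=(1-\theta)\varepsilon^\star,\qquad\rho=\frac{\ln(1/\delta)}M,\qquad L=M^{1-\theta},\qquad\xi=\theta\varepsilon^\star\min\Bigl\{\delta,\frac1{\ln M}\Bigr\}.$$

Here $\rho L=1/\ln M$, so in particular $\rho<1$.

By concavity, $q\le(1-\theta)(1-e^{-c})\le1-e^{-(1-\theta)c}$. Under $\nu_0$ the likelihood ratio equals $(1-q)^{-t}$, which is therefore at most $L$. So $\tau=0$.

Now (2) bounds both risks of $\mathcal A^*$ by $q\delta+\xi\le\delta\varepsilon^\star$. The lower bound (3) becomes

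$$(1-\theta)\Bigl(1-\frac1{\ln M}\Bigr)\varepsilon^\star-\xi\ \ge\ \Bigl(1-\theta-\frac1{\ln M}\Bigr)\varepsilon^\star.\qquad∎$$

### B.2 Upper bound

Fix a learner and a distribution $P$. Let $\ell_I(z)\in[0,1]$ be the probability, over the learner's randomness, that the model trained on $S_I$ errs on $z$. Let $R_I$ be the risk of that model, and put

$$\widehat R_I=\frac1t\sum_{i\in[n+v]\setminus I}\ell_I(Z_i).$$

Given $S_I$, this is an average of $t$ independent variables with mean $R_I$. The held-out selector returns a minimizer $\widehat I$ of $\widehat R_I$, and $I^\star$ minimizes $R_I$. Ties are broken by a fixed order on index sets.

The next lemma is a standard exponential-moment bound in the style of Catoni (2007).

**Lemma B.6.** *For every data-dependent $m$-set $\tilde I$ and every $s\in\mathbb R$,*

$$s\,\mathbb E\widehat R_{\tilde I}\le c+\ln\bigl(1+(e^s-1)\,\mathbb ER_{\tilde I}\bigr).$$

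*Proof.* Put $X_I=s\widehat R_I-\ln(1+(e^s-1)R_I)$. By convexity, $e^{sx}\le1+(e^s-1)x$ on $[0,1]$. Conditioning on $S_I$ then gives $\mathbb Ee^{tX_I}\le1$. Hence

$$e^{t\,\mathbb EX_{\tilde I}}\le\mathbb Ee^{tX_{\tilde I}}\le\sum_I\mathbb Ee^{tX_I}\le M,$$

so $\mathbb EX_{\tilde I}\le c$. Concavity of the logarithm completes the proof. ∎

*Proof of Theorem 2.1(2).* If $\varepsilon^\star=1-1/K$, use the learner that guesses a uniformly random label. Otherwise $\varepsilon^\star=1-e^{-c}\le c$, and we use $\mathcal A^*$ with $\Pi_{\rm ho}$.

Put $u=2/\ln(1/\delta)$. Apply Lemma B.6 to $I^\star$ with $s=\ln(1/\delta)$. Since $\mathbb ER_{I^\star}\le\delta c$, we obtain

$$\mathbb E\widehat R_{\widehat I}\le\mathbb E\widehat R_{I^\star}\le uc .$$

Now let $s=u^{-1/2}$, and apply the lemma to $\widehat I$ with $-s$ in place of $s$. After rearranging,

$$(1-e^{-s})\,\mathbb ER_{\widehat I}\le1-e^{-(1+su)c}\le(1+su)(1-e^{-c}),$$

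where the last step uses concavity. Since $(1-e^{-s})^{-1}\le1+1/s$, we conclude that $\mathbb ER_{\widehat I}\le(1+\sqrt u)^2\varepsilon^\star$. ∎

## C Proof of Theorem 3.1

### C.1 Lower bound

Let $\theta=(\ln M)^{-1/4}$. Since $M\ge n\ge n_0$, we may assume that $\theta$ is smaller than any fixed absolute constant. Decreasing $\xi$ if necessary, assume $\xi\le\theta^2\Delta^\star$.

Put $\Delta=(1-\theta)\Delta^\star$. Apply Proposition B.1 with $K=2$ and

$$p=\tfrac12-\Delta>0,\qquad q=\tfrac12,\qquad\rho=\frac{\ln(1/\theta)}M,\qquad L=M^{1-\theta/2}.$$

To bound $\tau$, let $G=\ln(\nu_p(\zeta)/\nu_q(\zeta))$ with $\zeta\sim\nu_p$. Then $G\le\ln2$ and $\mathbb Ee^{-G}=1$. Since $d$ is convex and $d(0)=0$,

$$\mathbb EG=d(\Delta)\le(1-\theta)c .$$

The inequality $x^2\le3(e^{-x}-1+x)$ holds for $x\le1$, and gives $\mathbb EG^2\le3\,\mathbb EG\le3c$.

A sum of $t$ independent copies of $G$ thus has mean at most $(1-\theta)\ln M$ and variance at most $3\ln M$. By Chebyshev's inequality,

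$$\tau\le\frac{3\ln M}{(\frac\theta2\ln M)^2}=12\theta^2 .$$

For small enough $\theta$, it follows that

$$\rho(L+M\tau)\le\ln(1/\theta)\bigl(e^{-1/(2\theta^3)}+12\theta^2\bigr)\le\theta .$$

Also $e^{-\rho M}=\theta$. Subtracting (2) from (3), the gap is at least

$$(1-2\theta)\Delta-2\xi\ \ge\ (1-3\theta)\Delta^\star .\qquad∎$$

### C.2 Upper bound

We use the notation of Appendix B.2. Since $\widehat R_{\widehat I}\le\widehat R_{I^\star}$,

$$R_{\widehat I}-R_{I^\star}\le\max_I\,(R_I-\widehat R_I)+(\widehat R_{I^\star}-R_{I^\star}).$$

By (1), the first term has expectation at most $\sqrt{c/2}$. Treating the second term in the same way would lose a factor of two. Instead we use the fact that deleting an unselected example does not change the oracle's choice. This is stability in the sense of Bousquet et al. (2020), and it permits a leave-one-out argument.

For $i\in[n]$, let $I^{(i)}$ minimize $R_I$ among the sets that omit $i$, with the same tie-breaking order. Put

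$$D_i=\ell_{I^{(i)}}(Z_i)-R_{I^{(i)}} .$$

The set $I^{(i)}$ and its model do not depend on $Z_i$, so $\mathbb ED_i=0$. Also $|D_i|\le1$, and $I^{(i)}=I^\star$ whenever $i\notin I^\star$.

Since $V$ is independent of $S$, the validation terms of $\widehat R_{I^\star}-R_{I^\star}$ have mean zero. Therefore

$$t\,\mathbb E[\widehat R_{I^\star}-R_{I^\star}]=\mathbb E\sum_{i\in[n]\setminus I^\star}D_i=-\,\mathbb E\sum_{i\in I^\star}D_i .$$

The middle expression is at most $n-m$, and the last is at most $m$. Since $\min\{m,n-m\}\le\log_2M$, we get $\mathbb E[\widehat R_{I^\star}-R_{I^\star}]\le c/\ln2$. ∎

## D Proof of Theorem 4.1

### D.1 Data distribution and meta-distribution

Put $M'=\binom n{m'}$, and let

$$J=\lceil\tfrac12\log_2M\rceil,\qquad k=\Bigl\lceil\frac{23\log_2M'}J\Bigr\rceil,\qquad B=23\lceil\log_2n\rceil+\Bigl\lceil\frac J{n-m'}\Bigr\rceil .$$

Then $1\le J\le n$ and $\pi=J/(2(n+v))\le1/2$. Since $M'\le n^{n-m'}$,

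$$23\log_2M'\le Jk\le(n-m')B.\tag{4}$$

Let $\mathbb F$ be the field with $2^B$ elements, identified linearly with $\mathbb F_2^B$. A member of the family is indexed by a polynomial $F\in\mathbb F[X]$ of degree at most $n$ and a vector $h\in[k]^J$. Under the meta-distribution, $F$ and $h$ are independent and uniform.

Let $\Theta\in\{0,1\}^{[J]\times[k]}$ be the first $Jk$ bits of the coefficients of $F$ in degrees $m'+1,\dots,n$. By (4) there are enough bits.

An example has input $(u,u',F(u),w)$, where $u$ and $u'$ are uniform on $\mathbb F$ and $u,u',w$ are independent.

- With probability $1-\pi$, we set $w=\bot$, and the label is $0$.
- With probability $\pi$, we set $w=(j,h_j)$ for a uniform $j\in[J]$, and the label is $\Theta_w$.

The label is a function of the input. The input has $3B+\lceil\log_2(Jk+1)\rceil$ bits, which is of the stated order.

### D.2 Lower bound

Let $W$ consist of the triples $(u_i,u_i',w_i)$ of all examples in $(S,V)$, together with the pair $(u,u')$ of a fresh test example. Then $W$ is independent of $F$, and $(S,V)$ is a function of $(W,F)$.

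Let $\mathcal U\subseteq[J]$ be the set of groups $j$ that occur in no $w_i$. The expected number of examples with $w_i\ne\bot$ is $J/2$, so $\mathbb E|\mathcal U|\ge J/2$.

For an $m'$-set $I$, let $Q_I$ count the $w\in\mathcal U\times[k]$ such that $\mathcal A(S_I)$ does not predict $\Theta_w$ on the input $(u,u',F(u),w)$.

Given $(W,F)$, each $h_j$ with $j\in\mathcal U$ is still uniform. So the test example takes each value $w\in\mathcal U\times[k]$ with conditional probability $\pi/(Jk)$. Hence

$$\mathbb E_{F,h}\,\mathrm{Sel}_P(\mathcal A,\Pi)\ge\frac\pi{Jk}\,\mathbb E\min_IQ_I .$$

Now fix $I$ and condition on $W$. The predictions counted in $Q_I$ depend only on the values of $F$ at no more than $m'+1$ distinct points, and on the entries of $\Theta$ outside $\mathcal U\times[k]$.

By Lagrange interpolation, these values of $F$ are i.i.d. uniform given the coefficients of degree above $m'$. The predictions are therefore independent of the uniform bits $\Theta_{\mathcal U\times[k]}$. It follows that $Q_I\sim\mathrm{Bin}(k|\mathcal U|,\frac12)$ given $W$.

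Applying (1) conditionally on $W$, and then (4),

$$\frac{\mathbb E\min_IQ_I}{Jk}\ \ge\ \frac14-\sqrt{\frac{\ln M'}{2Jk}}\ \ge\ \frac14-\sqrt{\frac{\ln2}{46}}\ \ge\ \frac18 .$$

This proves part (2). ∎

### D.3 Upper bound

Fix $(F,h)$. The learner $\mathcal A^*$ predicts $0$ whenever $w=\bot$, so its risk never exceeds $\pi$. It remains to define it when $w\ne\bot$.

**Full sample.** Given $n$ examples, the learner interpolates $F$ from the $n$ training inputs and the test input, and predicts $\Theta_w$. If two evaluation points coincide, it predicts $0$. Thus

$$\mathrm{Full}_P(\mathcal A^*)\le\pi\binom{n+1}22^{-B}\le\pi n^{-21}.$$

**Best subset.** We use the small-bias construction of Alon et al. (1992). To example $i$ attach the vector

$$\phi_i=\bigl(\langle u_i',u_i^{\,j-1}\rangle\bigr)_{j=1}^J\in\mathbb F_2^J,$$

where $\langle\cdot,\cdot\rangle$ is the inner product on $\mathbb F_2^B$. Given $m$ examples $S_I$, the learner predicts the $j$-th bit of $\sum_{i\in I}\phi_i$ when $w=(j,l)$. Both rules run in polynomial time.

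The risk is zero if this sum equals $\vartheta=(\Theta_{j,h_j})_{j\in[J]}$. It therefore suffices to show that such an $I$ exists except with probability $4/\sqrt M$.

For $\alpha\in\mathbb F_2^J$, put $\mu(\alpha)=\mathbb E(-1)^{\alpha\cdot\phi_i}$. If $\alpha\ne0$, averaging over $u_i'$ and counting roots gives

$$0\le\mu(\alpha)=\mathbb P\Bigl(\sum_j\alpha_ju_i^{\,j-1}=0\Bigr)\le J2^{-B}\le\beta,\qquad\text{where }\beta=n^{-22}.$$

Define

$$Y=\frac{2^J}M\,\#\Bigl\{I:\sum_{i\in I}\phi_i=\vartheta\Bigr\}-1=\frac1M\sum_I\sum_{\alpha\ne0}(-1)^{\alpha\cdot(\vartheta+\sum_{i\in I}\phi_i)} .$$

If no suitable $I$ exists, then $Y=-1$. So the failure probability is at most $\mathbb EY^2$.

Expand the square, and consider a term $(I,\alpha,I',\alpha')$ with $|I\setminus I'|=r$. Its expectation has absolute value

$$\mu(\alpha)^r\,\mu(\alpha')^r\,\mu(\alpha+\alpha')^{m-r}.$$

This is at most $\beta^m$ if $\alpha\ne\alpha'$, and at most $\beta^{2r}$ if $\alpha=\alpha'$. For each $I$, there are at most $n^{2r}$ sets $I'$ with $|I\setminus I'|=r$. Using $2^J\le2\sqrt M$ and $2\le M\le n^m$, we obtain

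$$\mathbb EY^2\le4^J\beta^m+\frac{2^J}M\sum_{r\ge0}(n\beta)^{2r}\le4M^{-21}+\frac3{\sqrt M}\le\frac4{\sqrt M}.$$

Hence $\mathrm{Orc}_P(\mathcal A^*)\le4\pi/\sqrt M$, which proves part (1). ∎
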